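# HIDING A SKETCH REQUIRES OBLIVIOUS TRANSFER: CRYPTOGRAPHIC AND STATISTICAL LIMITS OF COMPRESSED PRIVATE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch lets a federated client upload far fewer bits than the dimension $d$ of its update. Its randomness, however, is side information for anyone who colludes with that client. A recent protocol for the Sketched Gaussian Mechanism (SGM) proposes to hide this randomness using an honest majority and a pseudorandom generator, at a cost independent of $d$.

We show that this task requires public-key cryptography. As our main result, we prove that any secure realization of SGM, or of the ordinary Gaussian mechanism, in which one client uploads at most $c_*d$ bits implies oblivious transfer. Here $c_*>0$ is an absolute constant, every other party may be trusted, and download is unlimited. The same conclusion holds for every sublinear constant-factor private approximation of Hamming or Euclidean distance. Without computational assumptions, realizing SGM with error $\eta$ costs $\tilde\Theta(\min\{d,\eta^{-2}\})$ bits of upload. With homomorphic encryption or private information retrieval, polylogarithmic upload suffices.

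## 1 INTRODUCTION

Federated learning (FL) repeatedly sums high-dimensional client updates. The reference point for privacy is a trusted curator who adds Gaussian noise to the sum and reveals nothing else. An honest majority can emulate this curator with no computational assumption (Ben-Or et al., 1988), provided that each client secret-shares its entire update.

Much work aims to keep the curator's guarantees while sending less. Random projections and hidden subsampling attain the curator's order of accuracy (Chen et al., 2022; 2023; Asi et al., 2025). Channel simulation even reproduces a mechanism's output law exactly (Liu et al., 2024). These methods use compression randomness known to the client, so a colluding client sees more than the curator would show it.

SGM (Li et al., 2025) makes this issue central, because its privacy analysis needs the sketching matrix to remain secret. Anonymous (2027) therefore propose to keep the matrix secret-shared, hidden even from the clients whose updates it compresses. Their Protocol 3.1 combines secret sharing, a distributed pseudorandom generator, honest-majority multi-party computation (MPC) and secure aggregation. They state that a coalition's view can be simulated from its inputs and the output. They account for $\Theta(Nb)$ communication, with $N$ clients and sketch dimension $b$.

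This raises a question about all protocols: *can compression be hidden from the party who performs it, and which assumptions does that take?* The usual argument that secure computation implies oblivious transfer (OT) does not apply, since an honest majority makes security free when the upload is long. Known results on private information retrieval (PIR) do not settle it either. A protocol need not contain any matrix or retrieve any coordinate. It only has to sample a noisy public output, on which each coordinate has very little influence.

We first show that compression itself forces OT (Section 3). This holds for SGM and for the Gaussian mechanism at every polynomial noise level. It also holds for private approximations of distances, a notion introduced by Feigenbaum et al. (2001). Their sublinear protocol, and that of Indyk and Woodruff (2006), use PIR. To our knowledge, it was not known that public-key cryptography is necessary for these tasks given an honest majority. The proofs extract OT from a signal far weaker than the advantage that the upload may leak.

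Second, we determine the price of working without computational assumptions (Section 4), and give protocols under standard public-key assumptions (Section 5). Related work is in Appendix A, and proofs are in Appendices B–F.

## 2 SECURE REALIZATION OF GAUSSIAN MECHANISMS

Each of $N\ge2$ clients holds $u_i\in\mathbb R^d$ with $\|u_i\|_2\le1$. Let $s=\sum_i u_i$. We consider

$$\mathcal G(s)\sim\mathcal N(s,\sigma^2I_d),\qquad \mathcal{SG}(s)=Rs+z\sim\mathcal N\big(0,(\sigma^2+\|s\|_2^2/b)I_b\big).$$

Here $R\in\mathbb R^{b\times d}$ has fresh i.i.d. $\mathcal N(0,1/b)$ entries, and $z\sim\mathcal N(0,\sigma^2I_b)$.

Fix one client $\mathsf A$, with input $u$. Merge the server, the other clients and any trusted dealer or hardware into a single party $\mathsf B$. One of those clients holds $v$, and the rest hold zero. Party $\mathsf B$ produces the output $o$.

A protocol has **upload $\ell$** if, for each fixed input and random tape of $\mathsf B$, the sequence of messages from $\mathsf A$ takes at most $2^\ell$ values. Rounds and all other communication are free.

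**Definition 2.1 (Secure realization).** A protocol *securely realizes* $\mathcal F$ if there is a randomized map $\mathsf{Sim}$, not necessarily efficient, such that for all inputs

$$(\mathsf{View}_{\mathsf A},o)\ \approx_c\ (\mathsf{Sim}(u,o'),o'),\qquad o'\sim\mathcal F(u+v).$$

It has *statistical error* $\eta$ if these laws are within total variation distance $\eta$.

**Remark 2.2.** We require security against just one semi-honest client, who may see the output. Nothing is required against $\mathsf B$. Standard simulation security at any positive collusion threshold implies Definition 2.1.

Throughout, $\approx_c$ denotes indistinguishability by circuits of size polynomial in the security parameter $\lambda$. Outside Section 4, protocols run in polynomial time, parameters are efficiently computable, and $N,d,b,\sigma,1/\sigma\le\mathrm{poly}(\lambda)$. *Noticeable* means at least $1/\mathrm{poly}(\lambda)$. Real numbers carry enough bits to make rounding errors negligible. OT means semi-honest oblivious transfer.

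## 3 CRYPTOGRAPHIC LIMIT: HIDING IMPLIES OBLIVIOUS TRANSFER

### 3.1 Gaussian Mechanisms

**Theorem 3.1 (Secure compression implies OT).** *There is an absolute constant $c_*>0$ such that, if a protocol securely realizes $\mathcal G$ or $\mathcal{SG}$ with upload $\ell\le c_*d$, then OT exists.*

For the Gaussian mechanism, the simulation requirement can be replaced by the curator's own Rényi privacy guarantee.

**Corollary 3.2 (Curator privacy implies OT).** *Let $\sigma\sqrt d\ge2$. Suppose that $(\mathsf{View}_{\mathsf A},o)\approx_c M(u,v)$, where the second component of $M(u,v)$ has law $\mathcal G(u+v)$. Suppose also that, for some $\alpha\ge1$ and all inputs,*

$$D_\alpha\big(M(u,v)\,\|\,M(u,0)\big)\le\frac{\alpha}{2\sigma^2}.$$

*If $\ell\le c_*d$, then OT exists.*

**Remark 3.3.** Given private channels and an honest majority, one-way functions suffice for all the generic primitives in Protocol 3.1 of Anonymous (2027). Achieving its stated dimension-free cost from those primitives alone would therefore construct OT from one-way functions. No black-box construction can do this (Impagliazzo and Rudich, 1989). Their accounting charges a constant cost per row, although each row is a secure inner product of length $d$. Theorem 3.1 shows that the same obstacle faces every redesign.

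### 3.2 Private Approximation

The output of SGM is a noisy function of a norm. Our next result covers arbitrary output laws, and even allows $\mathsf A$ to learn the exact distance.

**Definition 3.4 (Distance privacy).** Let $\mathsf A$ and $\mathsf B$ hold $x,y\in\{\pm1\}^d$. A protocol is *distance-private* if the laws of $(\mathsf{View}_{\mathsf A},o)$ on $(x,y)$ and $(x,y')$ are computationally indistinguishable whenever $y$ and $y'$ have the same Hamming distance from $x$.

**Theorem 3.5 (Private approximation implies OT).** *Consider a distance-private protocol with upload $\ell$, and an efficient test $T$ with values in $\{\pm1\}$. Let $p(k)=\mathbb E\,T(o)$ for a uniformly random input pair at distance $k$. Suppose that*

$$p(k_1)-p(k_0)\ge\gamma,\qquad r\le k_0<k_1\le d-r,\qquad k_0\equiv k_1\pmod 2.$$

*If $\ell+\ln d\le c_*\gamma r$, where $c_*>0$ is a sufficiently small absolute constant, then OT exists.*

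**Remark 3.6.** Suppose the output lies in $[k,\Gamma k]$ with probability $2/3$ at distance $k$. Take even integers $k_0\approx d/(4\Gamma)$ and $k_1\approx d/2$. Then either the protocol yields OT, or

$$\ell\ge\Omega(d/\Gamma)-\ln d.$$

This is nearly tight. With a syndrome of $O((d/\Gamma)\log d)$ bits and a short verification hash, $\mathsf B$ can compute distances up to $d/\Gamma$ exactly and output $d$ otherwise. Thus, without OT, private approximation gains essentially nothing over exact computation of small distances.

The parity condition is necessary, since one bit determines $k\bmod2$. The theorem also covers inner products and all $\ell_p$ distances with $p<\infty$, which are functions of $k$ on the cube.

### 3.3 Amplification

Both theorems follow from one lemma. For a tuple $X$ of $n$ signs, let

$$\mathrm{Def}(X\mid V)=n\ln2-H(X\mid V)$$

be its entropy deficiency. A *trial* is a polynomial-time protocol without inputs, in which $\mathsf A$ outputs signs $(a_+,a_-)$ and $\mathsf B$ outputs signs $(c,\hat a)$. Write $U,V$ for their respective views, and put $\omega=\hat a\,a_c$.

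**Lemma 3.7 (OT from a faint advantage).** *There is an absolute $\varepsilon>0$ such that OT exists whenever a trial satisfies the following, for some noticeable $\delta$:*

1. *$\mathbb E\,\omega\ge\delta$.*
2. *$(U,\omega,c)\approx_c(U',\omega',c')$ for some triple with $\mathrm{Def}(c'\mid U',\omega')\le\varepsilon\delta$.*
3. *$\mathrm{Def}(a_{-c}\mid V,\omega)\le\varepsilon\delta$.*

These conditions allow a curious party a prediction advantage of order $\sqrt{\varepsilon\delta}$, which is much larger than the honest advantage $\delta$. Our reductions need this tolerance.

## 4 STATISTICAL LIMIT: UPLOAD VERSUS SIMULATION ERROR

We now allow unbounded computation. Constants in this section depend on $N,b,\sigma$.

**Theorem 4.1 (Statistical trade-off).** *Every realization of $\mathcal G$ or $\mathcal{SG}$ with statistical error $\eta\le1/2$ satisfies*

$$\ell+1=\Omega(\min\{d,\eta^{-2}\}).$$

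*With a trusted aggregator, $\mathcal{SG}$ can be realized with error $\eta$ and upload $O(\min\{d,\eta^{-2}\}\log(d/\eta))$.*

**Remark 4.2.** Suppose the output has exactly the law $\mathcal G$. Suppose also that the KL divergence of $(\mathsf{View}_{\mathsf A},o)$ on $(u,v)$ from that on $(u,0)$ is always at most $1/(2\sigma^2)+\xi$. The chain rule and Pinsker's inequality give error $\sqrt{\xi/2}$ whenever $\|v\|_2\in\{0,1\}$, and the proof uses only such inputs. Hence $\xi=\Omega(1/(\ell+1))$ unless $\ell+1=\Omega(d)$.

This excess is unavoidable, but it is small. Our results do not preclude useful compression with slightly weaker privacy parameters.

## 5 COMMUNICATION COST ANALYSIS

Standard assumptions suffice to meet the hypothesis of Theorem 3.1.

**Theorem 5.1 (Constructions).**

1. *Assume semantically secure additively homomorphic encryption with compact ciphertexts and a large plaintext modulus, such as that of Paillier (1999). With a trusted aggregator, both $\mathcal G$ and $\mathcal{SG}$ can be securely realized with upload $\mathrm{poly}(\lambda,N,b,1/\sigma,\log d)$.*
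2. *Assume single-server PIR whose receiver runs in time $\mathrm{poly}(\lambda,\log d)$. Then $\mathcal{SG}$ can be securely realized by an honest majority with total communication $\mathrm{poly}(\lambda,N,b,1/\sigma,\log d)$.*

The first construction keeps an actual matrix $R$, so it supports de-sketching. The second only samples the output of SGM.

**Table 1:** Upload for SGM at fixed $N,b,\sigma$.

| Setting | Upload in bits |
|---|---|
| Statistical error $\eta$, trusted parties allowed | $\tilde\Theta(\min\{d,\eta^{-2}\})$ |
| Computational security, unless the protocol yields OT | $\Omega(d)$ |
| PIR or additively homomorphic encryption | $\mathrm{poly}(\lambda,\log d)$ |

## 6 CONCLUSION

An honest majority can hide a client's data unconditionally. Hiding how that data was compressed implies oblivious transfer, even if every other party is trusted. We proved this for two Gaussian mechanisms and for private approximation of distances, and found the statistical price for SGM. Our constructions use assumptions stronger than OT, and the exact minimal assumption remains open.

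## A RELATED WORKS

**Communication Lower Bounds.** The closest result is that nontrivial single-server PIR implies OT (Di Crescenzo et al., 2000). It applies to a subroutine that multiplies by an arbitrary hidden matrix, since a row can select one coordinate. Hoover et al. (2026) prove linear PIR bounds with a random oracle and correlated randomness. Data et al. (2016) and Damgård et al. (2019) prove information-theoretic bounds in which a party's messages must determine its input. Theorem 4.1 follows that line, recovering the input from likelihood ratios of a public output.

**Cryptography from Privacy.** Haitner et al. (2022) derive key agreement from accurate two-party differentially private inner products. That result needs privacy for both sides. We need it for one side only.

**Amplification.** Weak OT and its amplification are due to Damgård et al. (1999) and Wullschleger (2007). Our merging step adapts advantage distillation (Maurer, 1993; Gander and Maurer, 1994), which Cascudo et al. (2016) used for OT from elastic channels. Here the channel's advantage is only inverse polynomial, and its leakage is arbitrary subject to an entropy bound. The pairing in Appendix C follows Crépeau and Kilian (1988). Lemma D.1 is in the spirit of the hypercontractive sampling theorem of Klartag and Regev (2011).

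## B AMPLIFICATION GUARANTEE

If a sign $X$ has conditional mean $\mu$ given $V$, then

$$\tfrac12\mathbb E\mu^2\le\mathrm{Def}(X\mid V)\le\mathbb E\mu^2.\tag{1}$$

Deficiency adds over independent experiments. It is unchanged by bijections of $X$, which may depend on $V$. By the chain rule, the deficiency of a component, given any other components, is at most that of the tuple.

**Theorem B.1 (Wullschleger, 2007).** *There is an absolute $\varepsilon_0>0$ with the following property. Suppose a trial has $\Pr[\omega=-1]\le\varepsilon_0$. Suppose also that, for large $\lambda$, no efficient predictor has correlation above $\varepsilon_0$ with $c$ given $(U,\omega)$, or with $a_{-c}$ given $(V,\omega)$. Then OT exists.*

*Proof of Lemma 3.7.* **Step 1: Merge two instances.** Party $\mathsf B$ announces $\pi=c_1c_2$. Party $\mathsf A$ announces $a_{1,j}a_{2,\pi j}$ for both signs $j$. For $j=c_1$, this product equals $\omega_1\omega_2\hat a_1\hat a_2$, so $\mathsf B$ can compute and announce $\omega_1\omega_2$. If it is $+1$, they keep the outputs of the first instance. Otherwise they discard both instances and retry.

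A level-0 instance is a trial. A level-$j$ instance is a successful merge of two independent level-$(j-1)$ instances. Two i.i.d. signs agree with probability at least $1/2$. Hence level $\log_2n$ uses at most $n^2$ trials in expectation.

By induction, its $n$ surviving trials are distributed as independent trials conditioned on $\omega_1=\dots=\omega_n$, and they are independent of everything discarded.

**Step 2: Correctness.** Fix a large constant $K$, and a power of two $n$ with $K\le n\delta\le2K$. The final error probability is at most

$$\Big(\frac{1-\delta}{1+\delta}\Big)^n\le e^{-2K}.$$

**Step 3: Privacy.** Condition on the common value being $+1$. The survivors are now independent, each conditioned on an event of probability at least $1/2$. Therefore

$$\mathrm{Def}\big((a_{t,-c_t})_{t\le n}\mid(V_t)_{t\le n}\big)\le2n\varepsilon\delta\le4K\varepsilon.$$

The announcements give $\mathsf B$ nothing further except the products $a_{1,-c_1}a_{t,-c_t}$. Given these products, $a_{1,-c_1}$ still has deficiency at most $4K\varepsilon$.

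Similarly, $\mathsf A$ learns only $(U_t)_t$ and the products $c_1c_t$. A hybrid argument replaces each surviving triple by its primed version, conditioned on $\omega'=1$. This event has probability at least $1/3$, and non-uniformity removes any need to sample the primed law. The resulting $c'_1$ has deficiency at most $6K\varepsilon$.

By (1), both prediction correlations are $O(\sqrt{K\varepsilon}+e^{-2K})$, up to negligible terms.

**Step 4: Running time.** Stop with default outputs after $Kn^2$ trials. This changes the experiment with probability at most $1/K$. Take $K$ large and then $\varepsilon$ small, and apply Theorem B.1. □

## C GAUSSIAN MECHANISMS IMPLY OBLIVIOUS TRANSFER

*Proof of Theorem 3.1.* Let $x,y\in\{\pm1\}^d$ and $i\in[d]$ be independent and uniform. We use inputs $u=\rho x$ and $v=\rho y$, with $\rho\le d^{-1/2}$.

**Step 1: The ideal output couples the inputs.** We construct efficiently computable quantities $\mu,C$ and an event $\mathcal E$, all determined by $(o,i)$, such that under the ideal output law

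$$\mathbb E[y_i\mid x,o,i]=\mu+x_iC,\qquad|\mu|\le1,\qquad\Pr[\mathcal E]\ge\tfrac12,\qquad|C|\ge C_0\text{ on }\mathcal E,\tag{2}$$

where $C_0$ is noticeable.

*The mechanism $\mathcal G$.* Put $h=\min\{1/2,1/(\sigma\sqrt d)\}$, $\rho=\sigma h$ and $g=o_i/\sigma$. Then

$$\mathbb E[y_i\mid x,o,i]=\tanh(hg-h^2x_i).$$

Let $\mu$ and $C$ be the half-sum and half-difference of its values at $x_i=\pm1$. Since $\mathbb Eg^2=1+2h^2\le3/2$, the event $\mathcal E=\{|g|\le2\}$ has probability at least $5/8$. On this event, $|C|\ge h^2\,\mathrm{sech}^2(5/4)\ge h^2/4$.

*The mechanism $\mathcal{SG}$.* Put $t=\langle x,y\rangle$. The output variance is $\nu(1+\zeta t)$, where

$$\nu=\sigma^2+2\rho^2d/b,\qquad\zeta=2\rho^2/(b\nu).$$

Choose a noticeable $\rho$ with $\zeta\le c_1/(bd)^2$, for a small absolute $c_1$. Symmetry gives the identity in (2) with $\mu=0$ and $C=\mathbb E[t\mid o]/d$. This is a ratio of two explicit sums of $d+1$ terms.

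Let $Q=\|o\|_2^2/\nu$ and $\mathcal E=\{|Q-b|\ge0.1,\ Q\le100b\}$. Given $t$, we have $Q\sim(1+\zeta t)\chi_b^2$, whose density near $b$ is below $1$. With Markov's inequality, this gives $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$, the likelihood of $t$ relative to $t=0$ is

$$(1+\zeta t)^{-b/2}\exp\Big(\frac{Q\zeta t}{2(1+\zeta t)}\Big)=1+\frac{\zeta t(Q-b)}2+O(\zeta^2b^2d^2).$$

Since $\mathbb Et=0$ and $\mathbb Et^2=d$, we obtain $C=\zeta(Q-b)/2+O(c_1\zeta)$. Thus $|C|\ge\zeta/40$ on $\mathcal E$.

In both cases, decrease $C_0$ if necessary so that $\theta:=3C_0/\varepsilon\le1$.

**Step 2: Extract correlated signs.** The parties run the protocol, after which $\mathsf A$ draws and announces $i$. Using fresh coins, $\mathsf A$ draws a sign $\alpha$ and $\mathsf B$ draws a sign $\beta$, with respective means

$$\theta x_i\qquad\text{and}\qquad\frac{C_0}{2C}(y_i-\mu)\mathbf 1_{\mathcal E}.$$

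In the ideal experiment, the simulated view is independent of $y$ given $(x,o,i)$. So, given everything $\mathsf A$ holds, $\beta$ has mean $C_0x_i\mathbf 1_{\mathcal E}/2$. In that experiment,

$$\mathbb E[\alpha\beta]\ge\theta C_0/4,\qquad\mathrm{Def}(\beta\mid\mathsf A\text{'s view})\le C_0^2/4.\tag{3}$$

By indistinguishability, the real experiment has $\mathbb E[\alpha\beta]\ge\delta:=\theta C_0/5$ for large $\lambda$.

Let $W$ be the real view of $\mathsf B$ before $i$ is drawn. Independence of the coordinates gives

$$\sum_jI(x_j;W)\le I(x;W)\le\ell\ln2.$$

Applying (1) twice,

$$\mathrm{Def}(\alpha\mid\mathsf B\text{'s view})\le\frac{\theta^2}{d}\sum_j\mathbb E\big(\mathbb E[x_j\mid W]\big)^2\le\frac{2\theta^2\ell}{d}.\tag{4}$$

**Step 3: Form a trial.** Run Step 2 twice independently. Party $\mathsf A$ sets $a_{\alpha_1\alpha_2}=\alpha_1$ and draws its other output uniformly. Party $\mathsf B$ sets $c=\beta_1\beta_2$ and $\hat a=\beta_1$. Then

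$$\mathbb E\,\omega=\mathbb E\Big[\alpha_1\beta_1\frac{1+\alpha_1\alpha_2\beta_1\beta_2}{2}\Big]\ge\delta.$$

Given the view of $\mathsf A$, the pair $(c,\omega)$ is a bijective image of $(\beta_1,\beta_2)$. Take the primed triple from the ideal experiment. By (3), the deficiency in condition 2 is at most $C_0^2/2\le\varepsilon\delta$.

The triple $(a_+,a_-,\alpha_1\alpha_2)$ is a bijective image of $\alpha_1,\alpha_2$ and the fresh sign. Given $V$, knowing $\omega$ is equivalent to knowing $a_c$. By (4), the deficiency in condition 3 is at most $4\theta^2\ell/d$. This is at most $\varepsilon\delta=\varepsilon^2\theta^2/15$ when $c_*\le\varepsilon^2/60$. Lemma 3.7 applies. □

*Proof of Corollary 3.2.* When $\sigma\sqrt d\ge2$, the preceding proof for $\mathcal G$ uses only inputs with $\|v\|_2=1$. For these inputs, the output alone has Rényi divergence $\alpha/(2\sigma^2)$, so data processing holds with equality.

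Strict convexity of $t^\alpha$, or of $t\ln t$ when $\alpha=1$, forces the likelihood ratio to be a function of the output. The conditional law of the first component given the output is therefore the same under $M(u,v)$ and $M(u,0)$. Use that law as $\mathsf{Sim}$. □

## D PRIVATE APPROXIMATION IMPLIES OBLIVIOUS TRANSFER

We first show that a short message says very little about the sign of a nearly zero inner product. Write $\odot$ for the coordinatewise product. Constants in this appendix are absolute.

**Lemma D.1.** *Let $m$ be even. Let $x\in\{\pm1\}^m$ have density $f\le e^L$ relative to the uniform law, where $1\le L\le m/4$, and suppose $\prod_jx_j$ is constant. Independently, draw a uniform sign $a$ and a uniform $z\in\{\pm1\}^m$ with $\sum_jz_j=2$. Then $w=a\,x\odot z$ satisfies*

$$\mathrm{Def}(a\mid w)=O(L/m^2).$$

*Proof.* **Step 1: Reduce to two point probabilities.** For fixed $w$, put $p_w(t)=\Pr_x[\langle x,w\rangle=t]$ and

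$$\Lambda_w=\frac{(p_w(2)-p_w(-2))^2}{p_w(2)+p_w(-2)},$$

with $0/0=0$. Let $\pi_m=\Theta(m^{-1/2})$ be the probability that $m$ uniform signs sum to $2$. The pair $(w,a)$ has mass $p_w(2a)/(2^{m+1}\pi_m)$. By (1),

$$\mathrm{Def}(a\mid w)\le\frac{\mathbb E_w\Lambda_w}{2\pi_m},$$

where $w$ is uniform in $\mathbb E_w$. It suffices to show that $\mathbb E_w\Lambda_w=O(Lm^{-5/2})$.

**Step 2: Bound the characteristic function.** For $|\xi|\le\pi/4$, let

$$\phi_w(\xi)=\mathbb E_xe^{\mathrm i\xi\langle x,w\rangle}=\cos^m\xi\sum_{S\subseteq[m]}\hat f(S)(\mathrm i\tan\xi)^{|S|}\prod_{j\in S}w_j.$$

Hypercontractivity (Bonami, 1970) states that $\sum_S\rho^{2|S|}\hat f(S)^2\le\|f\|_{1+\rho^2}^2$ for $0\le\rho\le1$. At $\rho=|\tan\xi|$, the right side is at most $e^{2L\sin^2\xi}$. Parseval's identity now gives

$$\mathbb E_w|\phi_w(\xi)-\cos^m\xi|^2\le\cos^{2m}\xi\,\big(e^{2L\sin^2\xi}-1\big)\le2L\xi^2e^{-m\xi^2/4}.$$

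Define $R_j=\int_{-\pi/4}^{\pi/4}|\xi|^j|\phi_w(\xi)-\cos^m\xi|\,d\xi$. By Minkowski's inequality,

$$\mathbb E_wR_j^2=O(Lm^{-j-2}),\qquad j=0,1,2.\tag{5}$$

**Step 3: Invert.** Since $x$ has fixed parity, $\langle x,w\rangle\bmod4$ depends only on $w$. If it is not $2$, then $\Lambda_w=0$. Otherwise, for $t\in2+4\mathbb Z$,

$$p_w(t)=\frac2\pi\int_{-\pi/4}^{\pi/4}\phi_w(\xi)e^{-\mathrm i\xi t}\,d\xi.$$

The term $\cos^m\xi$ contributes the same value $q=\Theta(m^{-1/2})$ at $t=2$ and $t=-2$. Hence

$$p_w(2)\ge q-R_0,\qquad|p_w(2)-p_w(-2)|\le4R_1.$$

Moreover, all second differences of $p_w$ along $2+4\mathbb Z$ are bounded in magnitude by some $H=O(R_2+m^{-3/2})$.

**Step 4: Control small denominators.** We claim that $\Lambda_w\le2H$, a discrete form of Glaeser's inequality. Consider a nonnegative sequence $(g_j)$ with second differences at most $H$ and $\Delta=g_0-g_1>0$. At $j=\lceil\Delta/H\rceil$,

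$$0\le g_j\le g_0-j\Delta+\tfrac12Hj(j-1)\le g_0-\frac{\Delta^2}{2H}.$$

Apply this starting from the larger of $p_w(\pm2)$, in the direction of the smaller. This proves the claim.

By (5), the event $\mathcal B=\{R_0>q/2\}$ has probability $O(L/m)$. Thus (5) and Cauchy–Schwarz give

$$\mathbb E_w\Lambda_w\le\frac{32}{q}\mathbb E_wR_1^2+2\,\mathbb E_w[H\mathbf 1_{\mathcal B}]=O(Lm^{-5/2}).\qquad\square$$

*Proof of Theorem 3.5.* Let $\mathcal K=\{k_0+1,k_0+3,\dots,k_1-1\}$ and $M=|\mathcal K|$. We use the following trial.

> **Protocol D.1.**
> 1. $\mathsf A$ draws $k\in\mathcal K$ uniformly and puts $m=2\min\{k,d-k\}$. It draws a uniform $m$-subset $I\subseteq[d]$ and a uniform $x$. It announces $k$, $I$ and $x_{I^c}$.
> 2. For each sign $j$, $\mathsf A$ independently draws a uniform sign $a_j$ and a uniform $z_j\in\{\pm1\}^I$ with sum $2$. It announces $w_j=a_jx_I\odot z_j$.
> 3. $\mathsf B$ draws uniform signs $c,\varsigma$ and sets $y_I=\varsigma w_c$. Outside $I$, it sets $y=x$ if $k\le d/2$, and $y=-x$ otherwise.
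> 4. They run the given protocol on $(x,y)$. Party $\mathsf B$ sets $\hat a=-\varsigma T(o)$.

**Condition 1.** Put $\kappa=\varsigma a_c$, so that $\langle x_I,y_I\rangle=2\kappa$. Given $(k,\kappa)$, the pair $(x,y)$ is uniform at distance $k-\kappa$. Since $\omega=-\kappa T(o)$, telescoping gives

$$\mathbb E\,\omega=\frac1{2M}\sum_{k\in\mathcal K}\big(p(k+1)-p(k-1)\big)\ge\frac{\gamma}{2M}=:\delta.$$

The hypothesis $\ell+\ln d\le c_*\gamma r$ makes $\delta$ noticeable.

**Condition 2.** Fix $\kappa$ and everything drawn in Steps 1–2. These variables are jointly independent of $c$. The two possible inputs of $\mathsf B$, given by $y_I=\kappa a_cw_c$, have the same distance from $x$. Also, $(U,\omega)$ is efficiently computable from the fixed variables and $(\mathsf{View}_{\mathsf A},o)$. By distance privacy, $c$ can be replaced by an independent uniform sign.

**Condition 3.** Condition on $k,I,x_{I^c},c,\varsigma,w_c,a_c$ and the random tape of $\mathsf B$. Then $x_I$ is uniform subject to $\langle x_I,w_c\rangle=2a_c$. It has fixed parity and density $O(\sqrt m)$.

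Condition further on the messages of $\mathsf A$ in Step 4. Except with probability $m^{-2}$, their observed value has conditional probability at least $2^{-\ell}m^{-2}$. In that case, the density of $x_I$ is at most $e^L$ with $L=O(\ell+\ln d)$. For small $c_*$, we have $L\le m/4$.

The pair $(a_{-c},z_{-c})$ is independent of $x$ and of all the conditioning variables. Those variables and $w_{-c}$ determine $(V,\omega)$. Lemma D.1 therefore yields

$$\mathrm{Def}(a_{-c}\mid V,\omega)\le\frac{O(\ell+\ln d)}{M}\sum_{k\in\mathcal K}\frac1{\min\{k,d-k\}^2}=O\Big(\frac{\ell+\ln d}{Mr}\Big).$$

This is at most $\varepsilon\delta$ for small $c_*$, so Lemma 3.7 applies. □

## E STATISTICAL TRADE-OFF

*Proof of Theorem 4.1.* **Step 1: Choose inputs.** Let $m=\min\{d-1,\lfloor c_2/\eta^2\rfloor\}$ for a small constant $c_2$. We may assume that $m$ exceeds a large constant, since otherwise the lower bound is trivial.

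For $x\in\{\pm1\}^m$, give $\mathsf A$ the vector $u=x/\sqrt m$, padded with zeros. Put $v_j=e_j$ for $1\le j\le m$. Let $v_0=0$ for $\mathcal G$, and $v_0=e_d$ for $\mathcal{SG}$.

Let $\tau$ consist of all messages and the output. On $(u,v_j)$, its real density factors as $P_j=A_x(\tau)B_j(\tau)$, with one factor for each party. Thus $\Lambda_j=B_j/B_0$ is a function of $\tau$ alone.

The simulated densities satisfy $J_j=L_{x_j}J_0$, where $L_{x_j}(o)$ is the likelihood ratio of the ideal outputs under $v_j$ and $v_0$. Consequently,

$$\mathbb E_{P_0}\frac{|\Lambda_j-L_{x_j}|}{1+L_{x_j}}\le\int\frac{|P_j-J_j|+L_{x_j}|J_0-P_0|}{1+L_{x_j}}\le4\eta.\tag{6}$$

**Step 2: Separate the two ratios.** For $\mathcal G$,

$$L_\pm=\exp\big((o_j\mp m^{-1/2}-1/2)/\sigma^2\big).$$

For $\mathcal{SG}$, put $Q=\|o\|_2^2/(\sigma^2+2/b)$, which is $\chi_b^2$ under $J_0$. For bounded $Q$,

$$L_\pm=1\pm\frac{Q-b}{(b\sigma^2+2)\sqrt m}+O(1/m).$$

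In both cases, with $J_0$-probability at least $0.9$, we have $L_\pm=O(1)$ and $|L_+-L_-|=\Omega(m^{-1/2})$.

**Step 3: Decode.** Guess $x_j$ by choosing whichever of $L_\pm$ is closer to $\Lambda_j$. By (6) and Markov's inequality, the guess is correct with $P_0$-probability at least $0.8$ when $c_2$ is small. For uniform $x$, Fano's inequality gives

$$\ell\ln2\ge I(x;\tau)\ge\sum_jI(x_j;\tau)=\Omega(m).$$

**Step 4: Upper bound.** Publish a matrix $S$ with $n$ rows and independent entries $\pm n^{-1/2}$. Each client sends $Su_i$. The aggregator outputs a sample from $\mathcal N(0,(\sigma^2+\|Ss\|_2^2/b)I_b)$.

The variable $\|Ss\|_2^2$ has mean $\|s\|_2^2$ and variance at most $2N^4/n$. The output law is Lipschitz in this variable in total variation. Hence $(S,o)$ is within $O(n^{-1/2})$ of $S$ paired with an independent ideal output, which gives the simulator.

Take $n=O(\eta^{-2})$, or send $u_i$ itself if $d$ is smaller. Rounding each entry to $O(\log(d/\eta))$ bits suffices. □

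## F CONSTRUCTIONS

*Proof of Theorem 5.1.* **Part 1.** The aggregator obtains $\langle g,s\rangle$ for a hidden vector $g$ by sending encryptions of its entries. Each client returns one ciphertext containing $\langle g,u_i\rangle$. Using the $b$ rows of $R$, and adding noise, realizes $\mathcal{SG}$.

For $\mathcal G$, put $n=\lceil\lambda N^2/\sigma^2\rceil$ and $\vartheta=s/(\sigma\sqrt n)$. Propose $g\sim\mathcal N(0,I_d)$ and accept it with probability $\min\{1,e^{\langle g,\vartheta\rangle-1}\}$. Each proposal is accepted with probability at least $1/(2e)$, so $\lambda$ proposals suffice except with negligible probability.

The accepted law is $\mathcal N(\vartheta,I_d)$, downweighted only on $\{\langle g,\vartheta\rangle>1\}$. This event has probability $e^{-\Omega(\lambda)}$, because $\|\vartheta\|_2^2\le1/\lambda$. Obtain $n$ such samples and output $\sigma n^{-1/2}\sum_tg_t$.

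A fixed number of queries is drawn in advance, and the output can be computed from the plaintexts. Semantic security therefore lets the simulator send encryptions of zero.

**Part 2.** We adapt the flatten-and-sample method of Indyk and Woodruff (2006). Pad $d$ to a power of two. Let $H$ be the normalized Hadamard matrix, and let $D$ be a public diagonal matrix of $2\lambda$-wise independent signs. A $2\lambda$-th moment bound shows that, except with probability $d2^{-\lambda}$, the vector $\tilde s=HDs$ satisfies

$$d\tilde s_j^2\le M:=4\lambda N^2\qquad\text{for all }j.$$

The aggregator draws $W\sim\chi_b^2$, and then a $\mathrm{Poisson}(WM/(2b\sigma^2))$ number of uniform indices. It retrieves these entries of every $HDu_i$ by PIR. It pads the number of queries to a fixed polynomial bound, which is exceeded with negligible probability.

It accepts each sampled index $j$ with probability $d\tilde s_j^2/M$. By Poisson thinning, the accepted count is

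$$J\sim\mathrm{Poisson}\big(W\|s\|_2^2/(2b\sigma^2)\big),$$

whatever the value of $D$. It outputs a uniform direction in $\mathbb R^b$ with squared length distributed as $\sigma^2\chi^2_{b+2J}$.

Since $\|Rs\|_2^2\sim W\|s\|_2^2/b$, the Poisson representation of the noncentral chi-square law shows that this output has law $\mathcal{SG}(s)$. PIR privacy lets the simulator query fixed indices.

Finally, the aggregator runs in time $\mathrm{poly}(\lambda,N,b,1/\sigma,\log d)$. Honest-majority MPC emulates it with polynomial overhead (Ben-Or et al., 1988). □
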